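# A Short Proof of the Characterization of Relativistic Truth Detection

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that a scientist must adopt a conceptual scheme before she can observe anything, and that her choice affects both the evidence she receives and the truth value of the hypothesis she is studying. She does not know exactly how it affects them. Can she arrange to be right, from some time on, about the truth value of the hypothesis under whichever scheme she then holds?

Kelly and Glymour [6] made this question precise within the theory of learning in the limit begun by Putnam [9] and Gold [4]. Their main result, Theorem 4.1 of [6], concerns finitely many schemes and countably many possible worlds. It says that the scientist can succeed exactly when there is a *complete, safe revolution tree*, a nested analogue of the tell-tale sets of Angluin [1].

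This paper gives a short, self-contained proof of that theorem. The chief saving is in the passage from a tree to a reliable method. Kelly and Glymour search the tree with stacks and pointers, and verify the search in seven lemmas and two sublemmas that work out which paths are eventually abandoned. We use a three-line recursive procedure and look only at the deepest call that never returns. If that call allowed a false conjecture, the actual world would supply a deeper call that never returns. No analysis of abandoned paths is needed. In the other direction, we merge completeness and safety into a single condition, so that safety needs no separate argument.

The framework, the theorem, the idea of searching the tree, and the use of nested locking sequences all belong to [6]. Locking sequences originate with Blum and Blum [2]. Our locking lemma replaces the bookkeeping of [6] by the finite extension device of meeting each requirement if it can be met, as in Kleene and Post [8]. Recursive strategies that cycle through substrategies are familiar from infinite games [10]. Charikar, Pabbaraju and Tewari [3] use nested tell-tales and a recursive learner for the different problem of list identification, and analyze their adversary by asking which level it returns to infinitely often. Relativistic inquiry is discussed further in [5] and [7], but I know of no proof of the present theorem other than the original. All comparisons are with the report version of [6].

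Section 2 fixes notation, and Section 3 proves the locking lemma. Section 4.1 proves the main theorem. Section 4.2 states the two companion theorems on stable detection, which the Appendix obtains by the same argument. Section 5 concludes.

## 2. Notation and Definitions

### 2.1 Sequences

We write $\langle\rangle$ for the empty sequence, $t[n]$ for the first $n$ terms of $t$, and $\sigma*x$ for $\sigma$ followed by $x$. For sequences, $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$, possibly with equality.

### 2.2 Worlds and Schemes

Fix a countable alphabet $\Sigma$ and a hypothesis $s\in\Sigma^*$.

A *world of investigation* is a triple $w=\langle H,E,T\rangle$ with $E,T\subseteq H\subseteq\Sigma^*$. Its components are the well-formed, the observable, and the true strings. Its *evidence* is $ev(w)=E\cap T$. The truth value $tv(s,w)$ is $\mathsf T$, $\mathsf F$ or $\mathsf U$ according as $s$ lies in $T$, in $H-T$, or outside $H$.

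A *relativistic system* consists of a nonempty set $C$ of *schemes* and a set $F$ of maps from $C$ to worlds of investigation. The members of $F$ are *worlds-in-themselves*, or simply *worlds*. A *conjecture* is a member of $Q=C\times\{\mathsf T,\mathsf F,\mathsf U\}$. For a world $f$, put

$$Ev(f)=\{\langle c,e\rangle : c\in C,\ e\in ev(f(c))\},\qquad K(f)=\{\langle c,tv(s,f(c))\rangle : c\in C\}.$$

Thus $K(f)$ is the set of conjectures correct for $f$.

We take every $ev(f(c))$ to be nonempty, so that there is always a next datum. This assumption is tacit in [6], and the theorem is false without it. With one scheme, two worlds that have no evidence and disagree about $s$ would be handled vacuously by every method, yet would have no complete, safe tree.

### 2.3 Truth Detectors and Data Presentations

A *detector* is a function $\delta$ from finite sequences of strings to $Q$. If $\delta(\sigma)=\langle c,b\rangle$, we say that $\delta$ *chooses* $c$ at $\sigma$. The following notions are relative to $\delta$.

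The *record* of a finite or infinite sequence $t=e_1,e_2,\dots$ is the set $rec(t)$ of all pairs $\langle c_n,e_n\rangle$, where $c_n$ is the scheme chosen at $t[n-1]$.

> $t$ is *sound* for $f$ $\Leftrightarrow$ $rec(t)\subseteq Ev(f)$.
>
> $t$ is a *presentation* for $f$ $\Leftrightarrow$ $t$ is infinite and sound for $f$, and $rec(t)$ contains every $\langle c,e\rangle\in Ev(f)$ such that $c$ is chosen infinitely often along $t$.

### 2.4 Reliable Detection

> $\delta$ *detects* $s$ in $f$ $\Leftrightarrow$ on each presentation $t$ for $f$, $\delta(t[n])\in K(f)$ for all but finitely many $n$.
>
> $s$ is *detectable* over $F$ $\Leftrightarrow$ some one detector detects $s$ in every $f\in F$.

## 3. The Locking Sequence Lemma

> A finite $\sigma$ is *locking* for $f$ $\Leftrightarrow$ $\sigma$ is sound for $f$, and $\delta(\tau)\in K(f)$ for every finite $\tau\supseteq\sigma$ sound for $f$.

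**Lemma 3.1:** If $\delta$ detects $s$ in $f$, then every finite sequence sound for $f$ has an extension that is locking for $f$.

*Proof:* Suppose that $\sigma_0$ is sound and has no locking extension. Since $\delta$ has a countable domain, we can list as $x_1,x_2,\dots$, with repetitions allowed, the pairs in $Ev(f)$ whose schemes $\delta$ ever chooses. Obtain $\sigma_n$ from $\sigma_{n-1}$ in three moves.

- (i) Pass to a finite sound extension whose record contains $x_n$, if there is one.
- (ii) Append one more datum, preserving soundness.
- (iii) The result is not locking, so extend it to a sound $\sigma_n$ with $\delta(\sigma_n)\notin K(f)$.

The union $t$ of the $\sigma_n$ is infinite and sound, and $\delta$ errs infinitely often on it.

Suppose that $x_n=\langle c,e\rangle$ and $c$ is chosen infinitely often along $t$. Then $c$ is chosen at some $t[m]\supseteq\sigma_{n-1}$, and $t[m]*e$ is an extension of the kind sought in (i). So move (i) succeeded, and $x_n\in rec(t)$. Hence $t$ is a presentation for $f$, a contradiction. ■

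## 4. Characterization Theorems

### 4.1 Truth Detectability Characterized

#### 4.1.1 Definitions

We first give the condition of [6].

A *clue* is a finite subset of $C\times\Sigma^*$. A *path* is a finite sequence of pairs $\langle f,D\rangle$, where $f\in F$ and $D$ is a clue. We call $p*\langle f,D\rangle$ a *child* of the path $p$.

The *agreement zone* $az(p)$ is the set of schemes under which all worlds in $p$ give $s$ the same truth value. In particular, $az(\langle\rangle)=C$. We write $az(p,f)$ for the zone of the worlds in $p$ together with $f$.

A world $f$ *may extend* $p$ $\Leftrightarrow$

1. every clue in $p$ is a subset of $Ev(f)$;
2. if $p$ is nonempty with last world $g$, then $ev(f(c))\subseteq ev(g(c))$ for all $c\in az(p)$;
3. if $p$ is nonempty, then $az(p,f)\neq az(p)$; and
4. $az(p,f)\neq\varnothing$.

Let $\mathfrak T$ be a set of paths.

> $\mathfrak T$ is a *revolution tree* $\Leftrightarrow$ whenever $p*\langle f,D\rangle\in\mathfrak T$, $f$ may extend $p$, $D\subseteq Ev(f)$, and every scheme occurring in $D$ lies in $az(p)$.
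>
> $\mathfrak T$ is *complete at* $p$ $\Leftrightarrow$ for each $f$ that may extend $p$, some $p*\langle f,D\rangle$ is in $\mathfrak T$.
>
> $\mathfrak T$ is *safe at* $p$ $\Leftrightarrow$ every $f$ that satisfies (1) and violates (4) also violates (2).

The tree is *complete* if it contains $\langle\rangle$ and is complete at each of its paths. It is *safe* if it is safe at each of its paths. Safety at $\langle\rangle$ is automatic, since $az(\langle\rangle,f)=C$.

Two abbreviations let us treat the empty path like any other. For nonempty $p$, let $K(p)$ be the intersection of the sets $K(g)$ for $g$ in $p$, and let $Ev(p)=Ev(g)$ for the *last* world $g$ in $p$. Put $K(\langle\rangle)=Q$ and $Ev(\langle\rangle)=C\times\Sigma^*$. Then $az(p)$ is the set of schemes occurring in $K(p)$, and for every $p$ the last three clauses read:

> (2) every pair in $Ev(f)$ with scheme in $az(p)$ lies in $Ev(p)$;
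>
> (3) $K(p)\not\subseteq K(f)$;
>
> (4) $K(p)\cap K(f)\ne\varnothing$.

Say that $f$ *challenges* $p$ if (1), (2) and (3) hold.

**Fact 4.1.1:** A revolution tree $\mathfrak T$ is complete and safe at $p\in\mathfrak T$ if and only if

> $(*)$ for each $f$ that challenges $p$, some $p*\langle f,D\rangle$ is in $\mathfrak T$.

*Proof:* In a revolution tree $K(p)\ne\varnothing$, so a world that violates (4) satisfies (3). Safety at $p$ therefore says just that every challenger of $p$ may extend $p$. Given this, completeness at $p$ is equivalent to $(*)$. And $(*)$ itself implies that every challenger may extend $p$, because $\mathfrak T$ is a revolution tree. ■

#### 4.1.2 Example: Agreement Without Identification

Let $C=\{1,2\}$, and let all evidence sets be the same. Let $f$ give $s$ the values $\mathsf T,\mathsf T$ under the two schemes, and let $g$ give it $\mathsf T,\mathsf F$. With empty clues, the paths $\langle\rangle$, $f$, $g$, $fg$, $gf$ form a complete, safe revolution tree. The sole conjecture in $K(fg)$ is $\langle1,\mathsf T\rangle$, and a scientist who repeats it succeeds without learning which world she inhabits.

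Now add a world $h$ with values $\mathsf F,\mathsf T$ (compare Fact 4.1.6.a of [6]). Any complete revolution tree still has a path with worlds $f,g$. But $h$ challenges this path and may not extend it, so the tree is unsafe.

#### 4.1.3 The Characterization Theorem

**Theorem 4.1** (Kelly and Glymour): If $C$ is finite and $F$ is countable, then

> $s$ is detectable over $F$ $\Leftrightarrow$ there is a complete, safe revolution tree.

*Proof:* $\Rightarrow$ Let $\delta$ detect $s$ in every world in $F$. We build $\mathfrak T$ level by level, attaching to each path $p$ a finite data sequence $\sigma_p$ such that

> (a) $rec(\sigma_p)$ is the union of the clues in $p$, and is included in $Ev(p)$;
>
> (b) $\delta(\tau)\in K(p)$ for every finite $\tau\supseteq\sigma_p$ with $rec(\tau)\subseteq Ev(p)$.

Begin with the empty path and the empty sequence. Suppose that $p$ has been added, and consider each $f$ that challenges $p$. By (a) and (1), $\sigma_p$ is sound for $f$.

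**Lemma A:** If a finite $\tau\supseteq\sigma_p$ is sound for $f$, then $\delta(\tau)\in K(p)$.

*Proof:* By (b), it suffices to show that $rec(\tau)\subseteq Ev(p)$. This holds for $\sigma_p$ by (a). If it holds for $\tau$, then by (b) the scheme $c$ chosen at $\tau$ is in $az(p)$. So if $\tau*e$ is sound for $f$, then $\langle c,e\rangle\in Ev(p)$ by (2), and the inclusion holds for $\tau*e$. ■

By Lemma 3.1, choose $\sigma\supseteq\sigma_p$ locking for $f$. Add to $\mathfrak T$ the path

$$q=p*\langle f,D\rangle,\quad\text{where } D=rec(\sigma)-rec(\sigma_p),$$

and put $\sigma_q=\sigma$. Then (a) holds for $q$. So does (b), by locking and Lemma A, since $K(q)=K(p)\cap K(f)$.

In particular $\delta(\sigma)\in K(q)$, so (4) holds and $f$ may extend $p$. Also $D\subseteq Ev(f)$, and the schemes in $D$ lie in $az(p)$ by Lemma A. Thus $\mathfrak T$ is a revolution tree. Each of its paths satisfies $(*)$ by construction, so it is complete and safe.

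$\Leftarrow$ Let $\mathfrak T$ be a complete, safe revolution tree. It is countable, so fix a list $q_1,q_2,\dots$ in which each of its paths occurs infinitely often. Let $R$ denote the growing record of all the data read so far. The detector $\delta$ runs TRY($\langle\rangle$), where TRY is the following procedure.

> **TRY($p$):** For $n=1,2,3,\dots$:
>
> *Test.* If $R\not\subseteq Ev(p)$, return.
>
> *Sweep.* Announce each conjecture in $K(p)$ once, in a fixed order, reading one datum after each.
>
> *Descend.* If $q_n$ is a child $p*\langle g,D\rangle$ of $p$ and $D\subseteq R$, call TRY($q_n$) and wait for it to return.

Run this on any infinite data sequence $t$. The outermost call never returns, since its test cannot fail. By (3) and (4), zones shrink strictly after the first step down the tree and never become empty, so calls are made only on paths of length at most $|C|$. Hence there is a *deepest call that never returns*. Let $p$ be its path.

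Every call made by this call returns, so it performs infinitely many sweeps. As $K(p)\neq\varnothing$, the procedure keeps announcing conjectures, and so defines a total detector. From the start of this call onward, all conjectures lie in $K(p)$, because $K(q)\subseteq K(p)$ whenever $q$ extends $p$. It remains to prove the following.

**Lemma B:** If $t$ is a presentation for $f\in F$, then $K(p)\subseteq K(f)$.

*Proof:* The sweeps choose each scheme in $az(p)$ infinitely often. Hence

> (†) every pair in $Ev(f)$ with scheme in $az(p)$ eventually enters $R$.

Since the call never fails its test, (†) gives (2). Each clue in $p$ was found in $R$ on the way down to $p$, and $R\subseteq Ev(f)$, which gives (1).

So if $K(p)\not\subseteq K(f)$, then $f$ challenges $p$, and by $(*)$ some $q=p*\langle f,D\rangle$ is in $\mathfrak T$. The clue $D$ is a finite subset of $Ev(f)$ with schemes in $az(p)$, so by (†) eventually $D\subseteq R$. On some later pass $q_n=q$, and TRY($q$) is called. That call never returns, because $R\subseteq Ev(f)=Ev(q)$ at all times. This contradicts the choice of the deepest such call. ■

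This proves Theorem 4.1. ■

#### 4.1.4 When C is Infinite

**Corollary to Theorem 4.1:**

- (i) A complete, safe revolution tree is necessary for detectability in every relativistic system.
- (ii) If $C$ and $F$ are countable, such a tree is sufficient provided that it has no infinite branch.

*Proof:* The proof of $\Rightarrow$ used no bound on $C$ or $F$. For (ii), fix an enumeration of $Q$, and let the $n$th sweep announce only the first $n$ members of $K(p)$, or all of them if there are fewer. The calls that never return lie along one branch, so there is still a deepest one. Its sweeps still choose each scheme in $az(p)$ infinitely often, and the rest of the proof is unchanged. ■

Part (i) is in Section 4.1.5 of [6], which also gives an example where an unrestricted tree does not suffice.

### 4.2 Stable Detectability Characterized

#### 4.2.1 Definitions

*Truth-stable* detection requires in addition that the announced truth value converge, and *scheme-stable* detection requires that the whole conjecture converge. To treat the two together, let the *targets* be the sets $C\times\{b\}$ in the first case and the sets $\{c\}\times\{\mathsf T,\mathsf F,\mathsf U\}$ in the second.

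> $\delta$ *stably detects* $s$ over $F$ $\Leftrightarrow$ for each $f\in F$ and each presentation $t$ for $f$, there is a target $Z$ such that $\delta(t[n])\in K(f)\cap Z$ for all but finitely many $n$.

To read Section 4.1.1 *mod $Z$*, replace $K(p)$ by $K(p)\cap Z$ for nonempty $p$. Then $az(p)$ is the set of schemes occurring in the new $K(p)$, and $az(p,f)$ is the zone of any child $p*\langle f,D\rangle$. The empty path keeps the zone $C$, so a first clue may involve any scheme, as in Corollary 4.3.1(B) of [6].

A tree is *complete for $f$* if it contains a one-term path $\langle f,D\rangle$ and is complete at each of its paths beginning with that term.

#### 4.2.2 The Characterization Theorem for Stable Detection

**Theorem 4.2** (Theorems 4.2 and 4.3 of [6]): Let $F$ be countable. Let $C$ be finite in the truth-stable case and countable in the scheme-stable case. Then

> $s$ is stably detectable over $F$ $\Leftrightarrow$ for each $f\in F$ there is a target $Z$ such that, mod $Z$, some safe revolution tree is complete for $f$.

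*Proof:* See the Appendix. ■

## 5. Conclusion

Both halves of the characterization turn on the requirement that every challenger of a path label one of its children. A reliable detector yields such a tree, because a challenger's evidence cannot dislodge the detector from a lock it has already acquired. Such a tree yields a reliable detector, because the search cannot come to rest at a path that the actual world challenges.

The finiteness of $C$ matters chiefly because it guarantees that the search comes to rest somewhere. The argument does not characterize detectability for infinite $C$, where the search may descend forever.

## Appendix

**Proof of Theorem 4.2:** The proof of Fact 4.1.1 applies unchanged, mod $Z$, at every nonempty path.

$\Rightarrow$ Let $\delta$ stably detect $s$, and fix $f$. We claim that there are a target $Z$ and a finite $\sigma$ sound for $f$ such that $\delta(\tau)\in K(f)\cap Z$ for every finite $\tau\supseteq\sigma$ sound for $f$.

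Suppose not, and run the construction of Lemma 3.1 from the empty sequence with a new move (iii). If $\rho$ is the sequence reached by move (ii), and $Z$ is the target containing $\delta(\rho)$, extend $\rho$ to a sound $\sigma_n$ with $\delta(\sigma_n)\notin K(f)\cap Z$. As before, the union is a presentation for $f$. At every stage $\delta$ either errs or changes target, which contradicts stable detection. This proves the claim.

The one-term path $\langle f,rec(\sigma)\rangle$, with $\sigma$ attached, satisfies (a) and (b) mod $Z$. Its zone is nonempty, since $\delta(\sigma)\in K(f)\cap Z$, so $f$ may extend $\langle\rangle$. Grow a tree from this path, mod $Z$, exactly as in Theorem 4.1. The result is a revolution tree whose nonempty paths satisfy $(*)$. It is therefore complete for $f$ and safe, where safety is required, as in [6], only at nonempty paths.

$\Leftarrow$ For each $g\in F$, choose a target $Z_g$, a tree $\mathfrak T_g$ and a first term $\langle g,D_g\rangle$ witnessing the condition. Let $\mathfrak T$ consist of $\langle\rangle$ and, for each $g$, the paths in $\mathfrak T_g$ that begin with $\langle g,D_g\rangle$. Read the latter paths mod $Z_g$.

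Every nonempty path in $\mathfrak T$ satisfies $(*)$. So does $\langle\rangle$, since every world labels one of its children. Run TRY($\langle\rangle$) on $\mathfrak T$, with the sweeps of Section 4.1.4. Calls are made only on paths of length at most $|C|$ in the truth-stable case, and at most $1$ in the scheme-stable case.

On a presentation for $f$, the argument of Theorem 4.1 now gives a path $p$ such that $K(p)\subseteq K(f)$ and all but finitely many conjectures lie in $K(p)$. This path is nonempty, since $Q\not\subseteq K(f)$. Hence $K(p)$ is included in a target, and the detection is stable. ■

## References

[1] Angluin, D., "Inductive Inference of Formal Languages from Positive Data", *Information and Control* 45 (1980), pp. 117–135.

[2] Blum, L. and M. Blum, "Toward a Mathematical Theory of Inductive Inference", *Information and Control* 28 (1975), pp. 125–155.

[3] Charikar, M., C. Pabbaraju and A. Tewari, "A Characterization of List Language Identification in the Limit", arXiv:2511.04103 (2025).

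[4] Gold, E. M., "Language Identification in the Limit", *Information and Control* 10 (1967), pp. 447–474.

[5] Kelly, K., *The Logic of Reliable Inquiry*, Oxford University Press (1996).

[6] Kelly, K. and C. Glymour, "Inductive Inference from Theory-Laden Data", Report CMU-PHIL-18, Carnegie Mellon University (1991). Journal version: *Journal of Philosophical Logic* 21 (1992), pp. 391–444.

[7] Kelly, K., C. Juhl and C. Glymour, "Reliability, Realism, and Relativism", in *Reading Putnam*, P. Clark and B. Hale (eds), Blackwell (1994).

[8] Kleene, S. C. and E. L. Post, "The Upper Semi-Lattice of Degrees of Recursive Unsolvability", *Annals of Mathematics* 59 (1954), pp. 379–407.

[9] Putnam, H., "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30 (1965), pp. 49–57.

[10] Zielonka, W., "Infinite Games on Finitely Coloured Graphs with Applications to Automata on Infinite Trees", *Theoretical Computer Science* 200 (1998), pp. 135–183.
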